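# A short convergence proof for adaptive gradient sampling under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

We give a short proof of global convergence for the adaptive gradient sampling (AGS) algorithm of Curtis and Que [*An adaptive gradient sampling algorithm for non-smooth optimization*, Optim. Methods Softw. 28 (2013), pp. 1302–1324]. The conclusion is theirs: with probability one, either the objective values tend to $-\infty$, or the sampling radii vanish and every cluster point is Clarke stationary. Read literally, their theorem is false, and we prove it with three provisos. The gradients available for sampling must generate the Clarke subdifferential, former iterates must not crowd the latest $n+1$ random points out of the sample set, and the shape of the metric must not be adapted to a tightly clustered sample. Counterexamples show that none of the three can be omitted. The last proviso is met by their safeguarded LBFGS strategy; for their overestimation strategy we verify it only under weak convexity or an added safeguard.

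**Keywords:** non-smooth optimization; non-convex optimization; gradient sampling; variable-metric methods; global convergence

**AMS Subject Classifications:** 49J52; 65K05; 90C26; 90C30

## 1. Introduction

The gradient sampling (GS) method of Burke, Lewis and Overton [5] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ using gradients at random points near each iterate. In the AGS variant of Curtis and Que [9], most points are inherited from earlier iterations and the search direction is computed in a variable metric $H_k$. The main theoretical result of that paper, [9, Theorem 4.2], asserts that AGS keeps the convergence guarantee that Kiwiel [10] proved for GS.

Our purpose is to simplify the proof of this guarantee. The proofs known to us, including those in [3,6,8,9], follow Kiwiel's, which has three laborious parts.

1. If the sampling radius freezes at $\epsilon>0$ and the objective values stay bounded below, the iterates converge. Separate arguments are then given according to whether the limit is $\epsilon$-stationary.
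2. If it is not, a lemma on approximate least-norm elements and a non-smooth mean value theorem are combined to bound the step size from below.
3. If the radius tends to zero, a further case distinction and an estimate on excursions of the iterates show that cluster points are stationary.

We replace (1) and (2) by one limit. Along a suitable subsequence the *whole sample set* shrinks to the limit point, and the search directions tend to the exact steepest descent direction there. The rejected trial steps then contradict the definition of Clarke's directional derivative. No case distinction, approximate projection lemma, mean value theorem or step size bound is needed. We replace (3) by the monotonicity of one scalar sequence.

The statement of [9, Theorem 4.2] needs correction. It allows any uniformly bounded and uniformly positive definite $H_k$, chosen after the sample is seen. In that generality it fails with probability one on a convex function of three variables (Example 5.1). We therefore add Assumption 3.2 on the metric. We also state as hypotheses two properties that [9] uses without assuming them: the sample set has room for $n+1$ random points, and the gradients on the sampling domain generate the subdifferential. The theorem fails without either (Examples 5.2 and 5.3).

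With the sample size $p=2n$ used in [9], and with $f$ continuously differentiable on an open set of full measure, our theorem covers the variants called GS, AGS and AGS-LBFGS there. It covers AGS-over only under the conditions of Section 3.2. We do not know whether that variant converges for every non-convex $f$.

Section 2 states the algorithm and Section 3 discusses the metric. The convergence proof is in Section 4, the counterexamples are in Section 5, and Section 6 concludes.

Several ingredients come from earlier work. The use of Carathéodory's theorem to obtain an open set of good samples is due to Burke, Lewis and Overton [5], and the descent inequality (7) is Kiwiel's [10]. Limits of nearly least-norm gradients over shrinking neighbourhoods occur in Burke and Lin [6, Lemma 9]. Boskos, Cortés and Martínez [3] handle the randomness of the limit point by a reduction to countably many events, as we do. Passing from rejected steps to Clarke's derivative is customary in direct search [2], and Lemma 4.3 adapts the trapping argument familiar from Łojasiewicz-type analyses [1]. That GS proofs need more than an open dense set of smoothness was pointed out in [4]. We have not seen the other two corrections in the literature.

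## 2. Algorithm description

Let $f$ be locally Lipschitz, and continuously differentiable on an open dense set $\mathcal D\subset\mathbb R^n$. Write $\mathbb B_\epsilon(x)$ for the closed Euclidean ball, $\bar\partial f(x)$ for the Clarke subdifferential, and
$$\mathbb G_\epsilon(x):=\operatorname{cl}\operatorname{conv}\nabla f(\mathbb B_\epsilon(x)\cap\mathcal D).$$
Both $\bar\partial f(x)$ and $\mathbb G_\epsilon(x)$ are non-empty, compact and convex. The point $x$ is *stationary* if $0\in\bar\partial f(x)$.

We use two textbook facts. First, Clarke's directional derivative is the support function of $\bar\partial f(x)$ [7, Proposition 2.1.2]. Since $f$ is locally Lipschitz, this gives
$$\limsup_{k\to\infty}\frac{f(x_k+t_kd_k)-f(x_k)}{t_k}\le\max_{v\in\bar\partial f(x)}v^Td\quad\text{whenever }x_k\to x,\ d_k\to d,\ t_k\to0^+.\tag{1}$$

Second, let $C$ be non-empty, compact and convex, and let $H\succ0$. Call the minimizer of $v^TH^{-1}v$ over $C$ the *$H$-least element* of $C$. By the first-order optimality condition, $g\in C$ is $H$-least if and only if $d:=-H^{-1}g$ satisfies
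$$v^Td\le-d^THd\quad\text{for all }v\in C.\tag{2}$$

The following is the algorithm of [9], with the subproblem written in its dual form.

**Algorithm 2.1 (AGS).** Choose integers $\bar p\ge1$, $p\ge n+1$ and $u\ge0$, constants $\psi,\eta,\kappa\in(0,1)$ and $\nu,\epsilon_0>0$, and $x_0\in\mathcal D$. Set $X_{-1}=\emptyset$. For $k=0,1,\dots$, perform the following steps.

1. *Sample set.* Drop the members of $X_{k-1}$ outside $B_k:=\mathbb B_{\epsilon_k}(x_k)\cap\mathcal D$. Add $x_k$ if it is a new iterate. Add $\bar p$ successive random points, called *draws*, each uniform in $B_k$ given the past. While there are more than $p$ members other than $x_k$, discard the eldest of them. Call the result $X_k$ and put $p_k:=|X_k|-1$.

2. *Metric.* Choose a symmetric $H_k\succ0$.

3. *Direction.* Let $g_k$ be the $H_k$-least element of $P_k:=\operatorname{conv}\nabla f(X_k)$, and put $d_k:=-H_k^{-1}g_k$.

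4. *Radius.* If $\min\{\|d_k\|^2,d_k^TH_kd_k\}\le\nu\epsilon_k^2$, set $\epsilon_{k+1}=\psi\epsilon_k$, $\alpha_k=0$ and $x_{k+1}=x_k$, and end the iteration. Otherwise set $\epsilon_{k+1}=\epsilon_k$.

5. *Line search.* Let $\alpha_k$ be the largest $\alpha\in\{1,\kappa,\kappa^2,\dots\}$ with
$$f(x_k+\alpha d_k)<f(x_k)-\eta\alpha\,d_k^TH_kd_k.\tag{3}$$
If $p_k<p$, try only $\alpha\ge\kappa^u$, and set $\alpha_k=0$ if all these trials fail.

6. *Iterate.* Set $x_{k+1}=x_k+\alpha_kd_k$ if this point is in $\mathcal D$. Otherwise choose $x_{k+1}\in\mathcal D$ with
$$f(x_{k+1})\le f(x_k)-\eta\alpha_kd_k^TH_kd_k,\qquad\|x_k+\alpha_kd_k-x_{k+1}\|\le\min\{\alpha_k,\epsilon_k\}\|d_k\|.\tag{4}$$

All choices are measurable functions of the history, and members of $X_k$ that happen to coincide are counted separately. In step 4, [9] records $\alpha_k=1$, which is only a difference of notation. We write (3) with strict inequality, as in [10], so that step 6 can always be carried out. Our proof also applies to the weak inequality of [9], provided that step 6 can be carried out.

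Former iterates stay in the sample set, so the meaning of "eldest" matters. We allow two conventions, in both of which draws are ordered by their time of generation.

**Assumption 2.2.** *Either former iterates count as older than all draws, or all members are ordered by time of entry and $p\ge n-1+\lceil(n+1)/\bar p\rceil$.*

The first convention permits every $p\ge n+1$. The inequality in the second holds whenever $p\ge2n$ or $\bar p\ge(n+1)/2$. Under either convention,
$$\text{a draw is never discarded for age while it is among the latest }n+1\text{ draws.}\tag{5}$$
This is clear under the first. Under the second, these draws span at most $m=\lceil(n+1)/\bar p\rceil$ iterations. At most $\max\{m-2,0\}$ former iterates are younger than the first of them, and $n+1+\max\{m-2,0\}\le p$.

## 3. Hessian approximation strategies

We keep the assumption on $H_k$ made in [9].

**Assumption 3.1.** *There are constants $\bar\xi\ge\underline\xi>0$ with $\underline\xi I\preceq H_k\preceq\bar\xi I$ for all $k$.*

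Which samples are good depends on the metric. The proof in [9] treats the set of good samples as a fixed target, although $H_k$ is chosen after the sample. The next assumption closes this gap.

For $k\ge p$, let *block $k$* consist of the latest $p$ draws made up to and including iteration $k$. Denote them by $z_{k,1},\dots,z_{k,p}$, the most recent first. They are all made during iterations $k-p+1,\dots,k$. Call a run *stalled* if $\epsilon_k$ is eventually constant and $x_k$ converges.

**Assumption 3.2.** *There are scalars $\mu_k>0$ and symmetric matrices $A_k$, with the eigenvalues of $A_k$ in a fixed compact subset of $(0,\infty)$, such that:*

*(a) $A_k$ is determined by the history preceding block $k$;*

*(b) in every stalled run, $H_k-\mu_kA_k\to0$ along each subsequence on which $\operatorname{diam}X_k\to0$.*

The scalar $\mu_k$ may depend on the current sample, and the assumption restricts $H_k$ only as the sample set collapses to a point. Given Assumption 3.1, it holds in each of the following cases:

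- $H_k$ is a multiple of the identity (take $A_k=I$).
- The sequence $\{H_k\}$ is deterministic, or $\bar p\ge p$ and $H_k$ is computed from earlier iterations (take $A_k=H_k$).
- $H_k$ converges in every stalled run, for instance because it is a continuous function of $x_k\in\mathbb R^n$ (take $A_k=H_{k-p}$).

The two strategies of [9] start each iteration from $\mu_kI$, where $0<\underline\mu\le\mu_k\le\bar\mu$, and attempt one update for each $y\in X_k$. Assumption 3.1 is verified for them in [9, Section 3]. We check Assumption 3.2 with $A_k=I$.

### 3.1 LBFGS updates

Put $s=y-x_k$ and $w=\nabla f(y)-\nabla f(x_k)$. The update for $y$ is skipped unless $s^Tw\ge\gamma\epsilon_k^2$ and $\|w\|^2\le\sigma\epsilon_k^2$, where $\gamma,\sigma\in(0,\infty)$ are fixed. These inequalities force $\|s\|\ge\gamma\epsilon_k/\sqrt\sigma$. Hence $H_k=\mu_kI$ whenever $\operatorname{diam}X_k<\gamma\epsilon_k/\sqrt\sigma$, and Assumption 3.2 holds.

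### 3.2 Overestimation updates

With the same $s$, the current matrix $H$ is changed only if
$$f(y)>f(x_k)+\max_{v\in P_k}v^Ts+\tfrac12s^THs.$$
If $f+\frac12\underline\mu\|\cdot\|^2$ is convex, then $f(y)\le f(x_k)+\nabla f(y)^Ts+\frac12\underline\mu\|s\|^2$. No update occurs, and Assumption 3.2 holds. For general $f$, it holds if one adds the safeguard of skipping the update when $\|s\|<\theta\epsilon_k$, for a fixed $\theta>0$.

## 4. Global convergence analysis

Our hypothesis on the objective is the following.

**Assumption 4.1.** *The function $f$ is locally Lipschitz, is continuously differentiable on the open dense set $\mathcal D$, and satisfies*
$$\bar\partial f(x)=\bigcap_{\epsilon>0}\mathbb G_\epsilon(x)\quad\text{for all }x.\tag{6}$$

Identity (6) is stated as a fact in [9, Section 2]. It is valid whenever $\mathcal D$ has full measure [7, Theorem 2.5.1].

**Theorem 4.2.** *Under Assumptions 2.2, 3.1, 3.2 and 4.1, every iteration of AGS is well defined. With probability one, either $f(x_k)\to-\infty$, or $\epsilon_k\to0$ and every cluster point of $\{x_k\}$ is stationary.*

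To see that the iterations are well defined, suppose that step 5 is reached. Then $d_k\ne0$, and (2) gives $\nabla f(x_k)^Td_k\le-d_k^TH_kd_k$. As $\eta<1$, condition (3) holds for all small $\alpha>0$. Step 6 is then possible because $f$ is continuous and $\mathcal D$ is dense.

Both inequalities in (4) hold in every iteration. The second gives $\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|$, so the first gives
$$f(x_k)-f(x_{k+1})\ \ge\ \eta\underline\xi\,\alpha_k\|d_k\|^2\ \ge\ \tfrac12\eta\underline\xi\,\|d_k\|\,\|x_{k+1}-x_k\|.\tag{7}$$

We need two lemmas. The first is deterministic.

**Lemma 4.3.** *If $\epsilon_k\to0$, then every cluster point $\bar x$ of $\{x_k\}$ is stationary.*

*Proof.* Suppose not. By (6), $0\notin\mathbb G_{2r}(\bar x)$ for some $r>0$. Put $c:=\operatorname{dist}(0,\mathbb G_{2r}(\bar x))/\bar\xi>0$. By (7), $f(x_k)$ decreases to $f(\bar x)$, so
$$V_k:=\|x_k-\bar x\|+\frac{2}{\eta\underline\xi c}\bigl(f(x_k)-f(\bar x)\bigr)$$
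satisfies $V_k\ge\|x_k-\bar x\|$ and $\liminf V_k=0$.

Choose $k$ with $\epsilon_k\le r$ and $V_k\le r$. Then $g_k\in\mathbb G_{2r}(\bar x)$, so $\|d_k\|\ge c$, and (7) yields $V_{k+1}\le V_k$. By induction, $\|d_j\|\ge c$ for all $j\ge k$. Since $\epsilon_j\to0$, the test in step 4 fails for all large $j$. The radius is then eventually constant, a contradiction. ∎

The second lemma contains all the probability. It uses Lévy's form of the Borel–Cantelli lemma [11, Section 12.15]: if $\{\mathcal F_j\}$ is a filtration and $E_j\in\mathcal F_{j+1}$, then almost surely on the event $\sum_j\mathbb P(E_j\mid\mathcal F_j)=\infty$, infinitely many $E_j$ occur. A *rational ball* is a non-empty open ball with rational centre and radius.

**Lemma 4.4.** *With probability one, the following holds for all rational balls $N\subset\mathbb R^{n\times n}$ and $U_1,\dots,U_p\subset\mathbb R^n$. If every $U_i$ lies in $B_k$ for all large $k$, and $A_k\in N$ for infinitely many $k\in\{p,2p,\dots\}$, then infinitely many of these $k$ have $z_{k,i}\in U_i$ for all $i$.*

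*Proof.* There are countably many choices of balls, so we may fix one. Call $z_{k,i}$ a *miss* if it falls outside $U_i$ although $U_i$ is contained in the set from which it was drawn. That set has volume at most $\operatorname{vol}\mathbb B_{\epsilon_0}(0)$. Hence, given its past, each draw avoids being a miss with probability at least some constant $\beta>0$.

Blocks $p,2p,\dots$ are disjoint. Let $E_k$ be the event that $A_k\in N$ and block $k$ contains no miss. By Assumption 3.2(a), its probability given the history preceding block $k$ is at least $\beta^p$ whenever $A_k\in N$. By Lévy's lemma, almost surely $E_k$ occurs infinitely often if $A_k\in N$ does. If the $U_i$ eventually lie in $B_k$, then for large $k$ the event $E_k$ implies $z_{k,i}\in U_i$ for all $i$. ∎

*Proof of Theorem 4.2.* Fix a run for which the conclusion of Lemma 4.4 holds and $f(x_k)$ is bounded below. By Lemma 4.3, it suffices to show that $\epsilon_k\to0$.

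Suppose instead that $\epsilon_k=\epsilon>0$ for all large $k$. Then $\|d_k\|>\sqrt\nu\,\epsilon$ for all large $k$, and summing (7) shows that $\sum\alpha_k$ and $\sum\|x_{k+1}-x_k\|$ are finite. Thus $\alpha_k\to0$ and $x_k\to\bar x$ for some $\bar x$, so the run is stalled. Let $A$ be a cluster point of $A_p,A_{2p},\dots$, and let $g$ be the $A$-least element of $\bar\partial f(\bar x)$.

*Choice of a subsequence.* We claim that for every $\delta\in(0,\epsilon/2)$ there are arbitrarily large $k$ with
$$\|A_k-A\|<\delta,\qquad\operatorname{dist}(g,P_k)<\delta,\qquad X_k\subset\mathbb B_\delta(\bar x),\qquad p_k=p.\tag{8}$$

By (6), $g\in\mathbb G_{\delta/2}(\bar x)$. Carathéodory's theorem and the continuity of $\nabla f$ on $\mathcal D$ therefore give rational balls $U_1,\dots,U_{n+1}\subset\mathbb B_\delta(\bar x)\cap\mathcal D$ such that
$$\operatorname{dist}\bigl(g,\operatorname{conv}\{\nabla f(y_1),\dots,\nabla f(y_{n+1})\}\bigr)<\delta\quad\text{whenever }y_i\in U_i\text{ for all }i.$$
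Put $U_i:=U_1$ for $n+1<i\le p$. For large $k$ we have $x_k\in\mathbb B_\delta(\bar x)\cap\mathcal D\subset B_k$. Lemma 4.4, with a small ball $N\ni A$, gives arbitrarily large $k$ with $\|A_k-A\|<\delta$ and $z_{k,i}\in U_i$ for all $i$.

For large such $k$, no point of $\mathbb B_\delta(\bar x)$ is dropped for distance during iterations $k-p+1,\dots,k$. By (5), $X_k$ contains $z_{k,1},\dots,z_{k,n+1}$, so $\operatorname{dist}(g,P_k)<\delta$. If the whole block survives, then $X_k$ consists of the block and $x_k$, and (8) follows. Otherwise a draw of the block was discarded for age. Every member outside $\mathbb B_\delta(\bar x)$ is older than the block, so that trimming left a full sample set inside $\mathbb B_\delta(\bar x)$. It stays full and inside this ball through iteration $k$, and (8) follows again.

*Passage to the limit.* Take a subsequence along which (8) holds with $\delta\to0$. Since $g_k\in\mathbb G_\delta(\bar x)$, we may refine it so that $g_k\to\hat g$ and $H_k\to H\succ0$, and (6) gives $\hat g\in\bar\partial f(\bar x)$. By Assumption 3.2(b), $H$ is a positive multiple of $A$, so $g$ is also $H$-least in $\bar\partial f(\bar x)$.

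Since $g_k$ is $H_k$-least in $P_k$ and $\operatorname{dist}(g,P_k)\to0$, we have $\hat g^TH^{-1}\hat g\le g^TH^{-1}g$. Hence $\hat g=g$ and $d_k\to d:=-H^{-1}g$, with $\|d\|\ge\sqrt\nu\,\epsilon>0$.

Along the subsequence $p_k=p$, so eventually $0<\alpha_k<1$ and the trial step $t_k:=\alpha_k/\kappa\to0$ violates (3). By (1) and (2),
$$-\eta\,d^THd\ \le\ \limsup\frac{f(x_k+t_kd_k)-f(x_k)}{t_k}\ \le\ \max_{v\in\bar\partial f(\bar x)}v^Td\ \le\ -d^THd.$$
This is impossible, since $\eta<1$ and $d\ne0$. ∎

**Remark 4.5.** If $\bar x$ is stationary, then $g=0$ is least in every metric, and the argument works with $A_k=I$ and no use of Assumption 3.2. Lemma 4.3 does not use that assumption either. So if Assumption 3.2 alone is dropped, then almost surely the only additional outcome is a stalled run with a non-stationary limit.

## 5. Counterexamples

Each example below satisfies the stated hypotheses of [9, Theorem 4.2] and all but one of ours. In each, with positive probability, $f(x_k)$ stays bounded below and the radius is never reduced. Nothing in this section is needed for Theorem 4.2.

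**Example 5.1 (Assumption 3.2 cannot be omitted).** For $x=(y,z)\in\mathbb R^2\times\mathbb R$, let $f(x)=\|y\|+z$ and $\mathcal D=\{y\ne0\}$. This convex function has no stationary point. Take $p=4$, $\bar p=2$, $\eta=\frac12$, $\kappa=10^{-3}$, $\nu=10^{-2}$, $\epsilon_0=1$ and $\|y_0\|=1$.

Suppose that $0<\|y_k\|\le1$. There are at most five sampled gradients, each of the form $(a,1)$ with $\|a\|=1$. The unit vectors $w$ with $w^Ty_k\le-\frac12\|y_k\|$ form a closed arc of $120^\circ$, which five open arcs of $24^\circ$ cannot cover. We can therefore choose such a $w$ with
$$c:=\max_a a^Tw\le\cos12^\circ<0.98,$$
where the maximum is over the sampled gradients. Let $g=(a,1)$ attain it. Choose $s\in[1,1/\kappa)$ with $\kappa^js=\frac12\|y_k\|$ for some integer $j\ge1$, and put
$$d:=s(w,-1),\qquad H_k:=I-\frac{dd^T}{\|d\|^2}+\frac{gg^T}{s(1-c)}.$$

Since $g^Td=-s(1-c)<0$, we have $H_k\succ0$ and $H_kd=-g$. The matrix depends continuously on $(a,w,s)$, which ranges over a compact set on which $a^Tw\le0.98$, so Assumption 3.1 holds. Also $v^Td\le g^Td=-d^TH_kd$ for all $v\in P_k$, so $d_k=d$ by (2). The radius is not reduced, because $\|d\|^2\ge2$ and $d^TH_kd\ge0.02$.

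With $\tau=\alpha s$, condition (3) reads
$$\|y_k+\tau w\|-\|y_k\|-\tau<-\tfrac12\tau(1-c).$$
It holds for $\tau=\frac12\|y_k\|$, since then $0<\|y_k+\tau w\|\le\frac{\sqrt3}2\|y_k\|$. Every larger trial has $\tau\ge500\|y_k\|$ and fails, because the left side is at least $-2\|y_k\|$ and the right side is at most $-5\|y_k\|$.

Thus each iteration either leaves $x_k$ fixed, or lowers $z$ by $\frac12\|y_k\|$ and multiplies $\|y_k\|$ by a positive factor of at most $\sqrt3/2$. The iterates converge to a non-stationary point for every outcome of the sampling.

**Example 5.2 (Assumption 2.2 cannot be omitted).** Let $f(x)=\max_ix^{(i)}$ on $\mathbb R^6$, and let $\mathcal D$ be the set where the largest coordinate is unique. Order the sample set by time of entry. Take $p=7$, $\bar p=1$, $u=1$, $\eta=\frac12$, $\kappa=\frac18$, $\epsilon_0=R:=10^4$, $\nu=1/(2R^2)$ and $x_0=e_1$, the first coordinate vector.

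First consider the variant of AGS that never drops a point for distance. We show inductively that every iteration moves and that the five gaps $x_k^{(1)}-x_k^{(i)}$, $i\ne1$, stay in $(0,1]$. If this holds before iteration $k$, then iterates and draws have entered alternately, so $X_k$ contains at most four draws. All iterates have gradient $e_1$. The sampled gradients are therefore $\{e_i:i\in S\}$, with $1\in S$ and $|S|\le5$.

Let $b$ be the smallest gap with index outside $S$. Choose $s\in[1,8)$ with $\kappa^js=b/2$ for some integer $j\ge1$, and set $H_k:=I/(s|S|)$. Assumptions 3.1 and 3.2 hold. We have $d_k=-s\sum_{i\in S}e_i$ and $d_k^TH_kd_k=s$, so the radius is not reduced.

With $\tau=\alpha s$, condition (3) reads $\min\{\tau,b\}>\tau/2$, so the first acceptable trial is $\tau_k=b/2$. This step lowers the gaps outside $S$ by $b/2$ and leaves the others unchanged, so no gap is more than halved. The line search is truncated only for $k\le2$, when $b\ge\frac14$ and hence $j=1$. The step is therefore always taken, which completes the induction. The gaps initially sum to $5$, so $\sum\tau_k\le5$. Thus $f(x_k)\ge-4$, and the path has length at most $5\sqrt5<12$.

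It remains to compare the variant with AGS. The path of the variant depends only on the indices $i_k$ of the largest coordinates of the draws. Given all these indices, the draw of iteration $k$ is uniform on the part of $\mathbb B_R(x_k)$ where coordinate $i_k$ is largest. Since $\|x_k\|\le13$, this part has at least $\frac16(1-13/R)^6>\frac17$ of the volume of the ball.

The draw would face the distance test only in iterations $k+1,\dots,k+4$. It can fail only if it lies within $\Delta_k:=\sum_{l=k}^{k+3}\|x_{l+1}-x_l\|$ of the boundary of its ball, which has conditional probability at most $7\cdot6\Delta_k/R$. As $\sum\Delta_k\le48$, these probabilities sum to less than $\frac14$. Former iterates never fail the test. Hence AGS coincides with the variant with probability at least $\frac34$.

**Example 5.3 (identity (6) cannot be omitted).** Let $\mathcal D\subset\mathbb R$ be open and dense with measure at most $1$, and let
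$$f(x)=\int_0^x\bigl(2\cdot\mathbf 1_{\mathcal D}(t)-1\bigr)\,dt.$$
Then $f$ is Lipschitz, $f'=1$ on $\mathcal D$, and $f(x)\ge|x|-2$ for $x\le0$. Take a negative $x_0\in\mathcal D$, $H_k=1$ and $\nu\epsilon_0^2<1$. Every direction is $d_k=-1$, so the radius is never reduced. By (4), $x_{k+1}\le x_k$, and hence $f(x_k)\ge-2$ for all $k$.

## 6. Conclusion

Under Assumptions 2.2, 3.1, 3.2 and 4.1, the convergence of AGS follows from a monotone sequence, one application of the Borel–Cantelli lemma, and a limit along which the sample set collapses to a point. The examples show that the theorem of [9] cannot hold as printed, and that none of our three provisos can simply be deleted. We do not claim that they are the weakest possible. In particular, it remains open whether the unmodified overestimation strategy can stall on a non-convex objective when the other assumptions hold. By Remark 4.5, almost surely it could do so only at a non-stationary point.
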